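# Near-Minimax Rates for Non-Gaussian Single Index Models with Generative Priors via the Fisher Information of Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study single index models with an unknown link, a Lipschitz generative prior of latent dimension $k$, and $m\ge k$ sensing vectors whose entries are i.i.d. from a known density. Estimators based on Stein's identity have squared error $K^2k/m$ up to logarithms, where $K$ is a norm of the score. We determine how far this can be improved for each density, under moment conditions on the response, the score and the entries.

Let $I_s$ be the Fisher information of the normalized sum of $s$ entries. For first-order links, once $m$ exceeds a constant depending on the density, the minimax squared error for the worst generator is
$$\Big(K^2+\max_{s\le k}sI_s\Big)\Big/m$$
up to logarithmic factors. Among unit-variance designs with bounded third moment, the largest possible numerator is $\min\{K^2k,\ k+K^4\}$, again up to logarithms. For second-order links and constant accuracy, the corresponding quantity is $\max_{s\le k}sI_s^2$, up to logarithms and an additive term independent of $k$. That term can be infinite even when the score is sub-Gaussian. Our estimators are not computationally efficient.

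## Introduction

A single index model (SIM) produces observations
$$y=f(\mathbf a^T\mathbf x^*,w),\tag{1}$$
where $\mathbf x^*\in\mathbb R^n$ is a unit vector, $\mathbf a$ is a sensing vector, $w$ is noise, and the link $f$ is unknown. If $\mathbf a$ has score $S$, Stein's identity gives $\mathbb E[yS]=\mu\mathbf x^*$ with $\mu=\mathbb Ef'$.

Chen and Liu (2024) assume that $\mu\mathbf x^*$ lies in the range of an $L$-Lipschitz generative model whose inputs lie in a $k$-dimensional ball of radius $r$. They project an empirical version of $\mathbb E[yS]$ onto this range. The resulting squared error is of order
$$\|y\|_{L_q}^2\,\|S\|_{\psi_2}^2\,\frac{k\log(Lr/\delta)}{m},\tag{2}$$
where $\delta$ is a resolution parameter.

Lower bounds for the Gaussian linear model support the last factor of (2). The sensing distribution, however, enters only through $\|S\|_{\psi_2}$, which can be arbitrarily large even for isotropic sub-Gaussian vectors. We ask what the correct dependence on the distribution is.

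The answer comes from a trade-off. A signal spread evenly over $s$ coordinates produces an index with Fisher information $I_s$. A link that follows the score of this index has average slope $\mu$ but amplitude only $\mu/\sqrt{I_s}$. There are $e^{\Omega(s)}$ well-separated signals of this kind, so distinguishing them takes order $sI_s/\mu^2$ observations. Our main work is to show that no other signal or link is much harder.

### Related Work

**Stein estimators:** Yang, Balasubramanian, and Liu (2017) use scores for sparse and low-rank SIMs. Wei, Yang, and Wang (2019) treat generative priors, and Chen and Liu (2024) give projection-based algorithms. All of these bounds multiply the complexity of the prior by a norm of the full score.

**Lower bounds with generative priors:** Following the upper bounds of Bora et al. (2017), Liu and Scarlett (2020) and Kamath, Price, and Karmalkar (2020) prove lower bounds for linear measurements. Like them, we place a packing in the range of a generator. We know of no earlier matching bounds for the dependence on a non-Gaussian design.

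**Spread-out signals:** Gaussian methods remain approximately valid for signals with small coordinates (Ai et al. 2014; Goldstein and Wei 2019), at the cost of a bias that does not vanish with $m$. Bruna, Pillaud-Vivien, and Zweig (2023) and Young (2026) study related questions for gradient methods with known links. We impose no spreadness condition and no quantitative smoothness on the link.

**Fisher information of sums:** Johnson and Barron (2004) study the convergence of $I_s$. Bobkov, Chistyakov, and Götze (2014) and Bobkov (2019) bound the scores of convolutions through total variation. Our Lemma 3 is a directional version of their bounds and uses their decomposition into uniform distributions. We also use pairwise testing (Birgé 1983) and the separation of large from small coordinates familiar from Littlewood–Offord theory (Rudelson and Vershynin 2008).

### Contributions

Under Assumption 1 below, we prove the following.

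- For first-order links, we determine the minimax risk for each design up to logarithms (Theorem 1).
- For finite-variance designs, we replace the multiplicative score factor in (2) by an additive term. We also give designs and a range of parameters for which (2) is sharp (Theorem 2).
- For second-order links, we give analogous bounds at constant accuracy (Theorem 3). We also show that no estimator satisfies the guarantee of Theorem 2 of Chen and Liu (2024) under its stated assumptions (Proposition 1).

## Preliminary

### Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L_q$ norm, $B^k(r)$ for the ball of radius $r$ in $\mathbb R^k$, and $\mathcal R(G)$ for the range of $G$. The vector $\theta_B$ equals $\theta$ on $B\subseteq[n]$ and is zero elsewhere. A subspace is **$t$-flat** if every diagonal entry of its orthogonal projector is at most $1/t$. Constants $c,C$ depend only on the exponents $q,\alpha$ below.

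### The Assumption on the SIM

**Assumption 1.** Fix $q\in[4,\infty)$ and $\alpha\in(0,1]$, and let $\bar q=2q/(q-2)\le4$. We observe $m\ge2$ i.i.d. copies of $(\mathbf a,y)$ from (1), with $n\ge4$, and the following hold.

- The noise $w$ is independent of $\mathbf a$, and $\|y\|_q\le M$.
- The entries of $\mathbf a$ are i.i.d. with a known $C^1$ density $p_0$. The score $S_j=-p_0'(a_j)/p_0(a_j)$ satisfies $K:=\|S_1\|_{\bar q}<\infty$.
- $\mathbb E|\mathbf a^T\mathbf x|^\alpha\le R^\alpha$ for every unit vector $\mathbf x$.
- The known generator $G:B^k(r)\to\mathbb R^n$ is $L$-Lipschitz, and $k\le\min\{m,n\}$.

A sub-Gaussian score gives $K\le C\|S\|_{\psi_2}$. The third condition is not made by Chen and Liu (2024). It holds with $R^\alpha=n\,\mathbb E|a_1|^\alpha$, and $R$ enters our theorems only through
$$\ell=\log\big(emn(1+KR)\big).$$

When $p_0\in C^2$, let $T=\nabla^2p(\mathbf a)/p(\mathbf a)$, where $p$ is the joint density, and put $K_2=K^2+\|T_{11}\|_{\bar q}$. Hölder's and Burkholder's inequalities give
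$$\|yW\|_2\le M\|W\|_{\bar q},\qquad \|\mathbf v^TS\|_{\bar q}\le CK\|\mathbf v\|,\qquad \|\langle\mathbf A,T\rangle\|_{\bar q}\le CK_2\|\mathbf A\|_F.\tag{3}$$

Let $Z_s=(a_1+\dots+a_s)/\sqrt s$ have density $\pi_s$, and define
$$I_s=\int\frac{(\pi_s')^2}{\pi_s},\qquad V_s=\int|\pi_s'|,\qquad \phi(t)=\mathbb Ee^{ita_1}.$$
Stam's (1959) inequality $1/I(X+Y)\ge1/I(X)+1/I(Y)$, for independent $X,Y$, and integration by parts give
$$I_{js}\le I_s,\qquad I_{s'}\le2I_s\ \ (s'\ge s),\qquad |\xi|\,|\phi(\xi/\sqrt s)|^s\le V_s\le\sqrt{I_s}\le K.\tag{4}$$

## The Estimator and Theory for First-order Links

As in Chen and Liu (2024), we consider models with $\mu=\mathbb Ef'\ne0$ and $\theta^*:=\mathbb E[yS]=\mu\mathbf x^*\in\mathcal R(G)$. Note that $|\mu|\le MK$. The minimax risk is
$$\mathfrak R=\sup_G\ \inf_{\hat\theta}\ \sup_{\mathbf x^*,f,w}\mathbb E\|\hat\theta-\mu\mathbf x^*\|^2.$$

To decide between two candidates $\theta,\theta'$, we may replace $\mathbf v^TS$ by its conditional expectation given $(\mathbf a^T\theta,\mathbf a^T\theta')$. This preserves Stein's identity under both candidates. The next lemma bounds the conditioned score, for arbitrary small coefficients, by the Fisher information of an equal-weight sum.

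**Lemma 1.** *Let $b_s=C_0\log(e+R^2I_s)$ with $C_0$ large enough. Let $\mathbf P$ project onto an $sb_s$-flat subspace of dimension at most two, and let $\mathbf v$ be a unit vector in that subspace. Then*
$$\big\|\mathbb E[\mathbf v^TS\mid\mathbf{Pa}]\big\|_4\le C\sqrt{b_sI_s}.$$
*If $K_2<\infty$, then also $\|\mathbb E[\mathbf v^TT\mathbf v\mid\mathbf{Pa}]\|_4\le Cb_sI_s$.*

For each pair of candidates, our estimator splits the coordinates into flat blocks and uses a conditioned score on each block. Small blocks may have large variance, but they admit few configurations. Only the last block pays for the full entropy of the prior. Appendix C gives the construction.

Put
$$\rho=\frac{Lr}{MK},\qquad D=k\log\rho,\qquad D_s=\min\{D,\ m,\ s\log(n/s)\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $\rho\ge16$. Let*
$$\Psi_1=K^2+\max_{1\le s\le k}sI_s.$$

*(i) For every $s\le n/4$, we have $\mathfrak R\ge cM^2V_s^2D_s/m$.*

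*(ii) We have*
$$c\,\frac{M^2\Psi_1}{m}\ \le\ \mathfrak R\ \le\ C\ell(\ell^4+\log\rho)\,\frac{M^2\Psi_1}{m},$$
*where the left inequality requires $m\ge m_0(p_0,q)$.*

For finite-variance designs, the leading term can be bounded more sharply.

**Theorem 2.** *In the setting of Theorem 1, let $a_1$ have mean zero and variance one, and take $R=\alpha=1$. Choose $\tau\in(0,1]$ such that $|\phi(t)|\le e^{-t^2/4}$ for $|t|\le\tau$.*

*(i) We have*
$$c\min\{D,m,n\}\le\frac{m\mathfrak R}{M^2}\le C\Big(D+k\ell+\frac{K^4\ell^2}{\tau^2}\log\frac{eK}{\tau}\Big).$$

*(ii) Let $a_1=\sqrt{1-\beta^{-2}}\,\epsilon+\zeta/\beta$, where $\beta\ge2$, $\epsilon$ is a uniform sign, and $\zeta$ is an independent standard Gaussian. Then $K\asymp\|S\|_{\psi_2}\asymp\beta$, and*
$$\mathfrak R\ge cM^2K^2D_s/m\qquad\text{for all }s\le\min\{\beta^2,n/4\}.$$

Such a $\tau$ always exists. If the third moment is finite, Taylor's formula allows $\tau=1/\mathbb E|a_1|^3$.

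**Remark 1.** Suppose that $\log\rho\ge\ell$ and $D\le\min\{m,n\}$. Once $D\ge C(p_0)\ell^2$, part (i) gives $\mathfrak R\asymp M^2D/m$, with constants that do not depend on the design. The entire score factor in (2) can then be removed.

In contrast, for the design in (ii) with $\beta^2\le n/4$ and $D\le\beta^2\log(n/\beta^2)$, the bound (2) is sharp up to a constant. Together, the two theorems show that the worst risk over unit-variance designs with bounded third moment is $M^2\min\{K^2k,k+K^4\}/m$, up to logarithms.

**Remark 2.** The risk is a worst case over links. The instances behind Theorem 1(i) have well-separated directions, and their $\mu^2$ is of the order of the lower bound. We do not claim that the same rate is optimal when $\mu$ is much larger.

## The Estimator and Theory for Second-order Links

Now let $p_0\in C^2$, $\mathbf x^*\in\mathcal R(G)\subseteq\mathcal S^{n-1}$, and $\nu=\mathbb Ef''>0$. The error is $\min_\pm\|\hat{\mathbf x}\pm\mathbf x^*\|$. In this section $\rho=Lr$, and $\ell$ is defined with $\sqrt{K_2}$ in place of $K$. Put
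$$\Psi_2=K_2^2+\max_{1\le s\le k}sI_s^2,\qquad \Psi_2^-=\Big(\int|p_0''|\Big)^2+\max_{5\le s\le k}sI_s^2,$$
where an empty maximum is zero.

**Theorem 3.** *Suppose that Assumption 1 holds and $\rho\ge16$.*

*(i) If $m<cM^2\Psi_2^-/\nu^2$, there are a generator and a smooth link with the following property. Every estimator has error at least $1/4$, with probability at least $1/4$, at some signal for which $\mathbb Ef''=\nu$.*

*(ii) Let $K_2<\infty$ and $\varepsilon\in(0,1/2]$. There is an estimator with error at most $\varepsilon$, with probability at least $1-1/m$, in every model that satisfies Stein's identity $\mathbb E[yT]=\nu\mathbf x^*\mathbf x^{*T}$ and*
$$m\ge C\varepsilon^{-6}\ell^4(\ell^4+\log\rho)\,M^2\Psi_2/\nu^2.$$

We have $\Psi_2\le\Psi_2^-+5K_2^2$, so the two quantities differ only by a term independent of $k$. They are comparable whenever $K_2=O(\int|p_0''|)$. Some dependence on $p_0''$ is unavoidable.

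**Proposition 1.** *There are a smooth positive density with sub-Gaussian entries and score, and a fixed generator with $k=1$, such that the following holds. For every $m$ there is a smooth link for which $\nu=1$ and $\|y\|_q\le C$ at both signals $\mathbf e_1,\mathbf e_2\in\mathcal R(G)$, and every estimator has error at least $1/\sqrt2$ with probability at least $0.49$ at one of them.*

**Remark 3.** The initial vector $(\mathbf e_1+\mathbf e_2)/\sqrt2$ has correlation $1/\sqrt2$ with both signals. Theorem 2 of Chen and Liu (2024) would therefore give an error tending to zero uniformly over these examples. That theorem needs a further assumption, whichever algorithm is used.

## Examples

| Distribution of the entries | Order of $\Psi_1$ | Order of $\Psi_2$ |
|---|---|---|
| Standard Gaussian | $k$ | $k$ |
| Variance one, bounded Poincaré constant | $k+K^2$ | $k+K_2^2$ |
| Smoothed signs of Theorem 2(ii), up to $\log(eK)$ | $\min\{K^2k,k+K^4\}$ | $\min\{K^4k,k+K^6\}$ |
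| Symmetric $\gamma$-stable, fixed $\gamma<2$ | $k^{\max\{0,2-2/\gamma\}}$ | $k^{\max\{0,3-4/\gamma\}}$ |

The second row uses $1\le I_s\le1+2C_PI_1/s$, where $C_P$ is the Poincaré constant (Johnson and Barron 2004). The third follows from Appendix D. The fourth uses the exact scaling $I_s=s^{1-2/\gamma}I_1$.

In particular, Cauchy entries have a bounded score and so are covered by (2). For them, (2) can be improved by a factor of $k$, up to logarithms.

## Conclusion

For a known product design, the Fisher information along the first $k$ normalized sums determines the first-order minimax risk up to logarithms. At constant accuracy, it also determines how the second-order sample size grows with $k$. Whether efficient algorithms can attain these rates is left open here.

## Appendix A: Proof of Lemma 1

In this appendix $d\in\{1,2\}$.

**Lemma 2.** *Let $X\in\mathbb R^d$ satisfy $\mathbb E\|X\|^\alpha\le2R^\alpha$ and $|\mathbb Ee^{i\xi^TX}|\le(\Lambda/\|\xi\|)^N$ for $\|\xi\|\ge\Lambda$. If $N\ge4+4/\alpha$ and $2^N\ge(R\Lambda)^2$, then $X$ has a $C^1$ density $g$ with $\|\partial_1g\|_1\le C\Lambda$.*

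*Proof.* Rescale so that $\Lambda=1$, and increase $R$ to $1$ if it is smaller. Fourier inversion gives a $C^1$ density.

Take a Schwartz function $\kappa$ whose transform is $1$ on $\|\xi\|\le2$ and $0$ on $\|\xi\|\ge4$. Define $\hat\psi_i(\xi)=\hat\kappa(2^{-i-1}\xi)-\hat\kappa(2^{-i}\xi)$. Then
$$\partial_1g=g*\partial_1\kappa+\sum_{i\ge0}F_i,\qquad F_i=g*\partial_1\psi_i.$$
The first term has $L_1$ norm at most $C$. The Fourier bound and the moment bound give, respectively,
$$\|F_i\|_\infty\le C2^{3i-(i+1)N},\qquad \int\|z\|^\alpha|F_i(z)|\,dz\le C2^iR^\alpha.$$
Splitting the integral at radius $R4^{i/\alpha}$ yields
$$\|F_i\|_1\le CR^22^{4i/\alpha+3i-(i+1)N}+C2^{-i}\le C2^{-i}.$$
Sum over $i$. ∎

**Lemma 3.** *Let $X_1,\dots,X_5\in\mathbb R^d$ be independent, with sum $X$. Suppose their densities $g_i$ are continuous, absolutely continuous in the first coordinate, and satisfy $\|\partial_1g_i\|_1\le V$. On an extended probability space there is $H$ with $\|H\|_4\le CV$ and*
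$$\mathbb E[HF(X)]=\mathbb E[\partial_1F(X)]\qquad\text{for all }F\in C_c^\infty.$$

*Proof.* Independently for each $i$, draw $h_i$ uniformly from $(0,g_i(X_i))$. Let $\mathcal J_i$ be the maximal open segment through $X_i$, parallel to $\mathbf e_1$, on which $g_i>h_i$. It is almost surely bounded. Given $(h_i,\mathcal J_i)$, the point $X_i$ is uniform on $\mathcal J_i$.

Let $d_i$ be the distance from $X_i$ to the nearer endpoint. Then
$$\mathbb P(d_i<t)\le\int\Big(g_i(z)-\min_{|u|\le t}g_i(z+u\mathbf e_1)\Big)dz\le2tV.$$
The weights $\lambda_i=d_i/\sum_jd_j$ sum to one. As $X_i$ moves along $\mathcal J_i$, the weight $\lambda_i$ vanishes at both endpoints, and its derivative satisfies $|\lambda_i'|\le1/\sum_jd_j$.

Integration by parts on each segment proves the identity with $H=-\sum_i\lambda_i'$. Finally,
$$\mathbb P(|H|>u)\le\mathbb P(\max_jd_j<5/u)\le(10V/u)^5,$$
which bounds the fourth moment. ∎

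Apply Lemma 3 to five copies of $Z_s$. The score of their sum is $\mathbb E[H\mid X]$, so $I_{5s}\le CV_s^2$. With (4), this gives
$$I_s\le CV_{\lfloor s/5\rfloor}^2\qquad(s\ge5).\tag{5}$$

*Proof of Lemma 1.* Write $b=b_s$. Complete $\mathbf v$ to an orthonormal basis of the subspace, and let $u_j\in\mathbb R^d$ be the rows of the basis matrix. Then $\sum_ju_ju_j^T=\mathbf I$ and $\|u_j\|^2\le1/(sb)$.

Conditioning on $\mathbf{Pa}$ is the same as conditioning on $U=\sum_ja_ju_j$. Integration by parts gives
$$\mathbb E[\mathbf v^TS\,F(U)]=\mathbb E\partial_1F(U),\qquad \mathbb E[\mathbf v^TT\mathbf v\,F(U)]=\mathbb E\partial_1^2F(U),\tag{6}$$
the latter when $K_2<\infty$.

Assign the indices independently and uniformly to ten groups. Let $\Sigma_i$ be the sum of $u_ju_j^T$ over group $i$. For large $C_0$,
$$\mathbb E\sum_i\|\Sigma_i-\mathbf I/10\|_F^2\le\sum_j\|u_j\|^4\le2/b\le1/400.$$
We can therefore fix an assignment with $\Sigma_i\succeq\mathbf I/20$ for all $i$. Let $X_i$ be the part of $U$ coming from group $i$. It satisfies $\mathbb E\|X_i\|^\alpha\le2R^\alpha$.

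Put $\Lambda=\sqrt{bI_s}$. Fix $\xi$ with $\|\xi\|\ge\Lambda$, and let $c_j=\xi^Tu_j/\|\xi\|$. If $c_j\ne0$, then $1/(bc_j^2)\ge s$. Hence some multiple $n_j$ of $s$ lies in $[1/(bc_j^2),2/(bc_j^2)]$. By (4),
$$|\phi(\xi^Tu_j)|^{n_j}\le\frac{\sqrt{I_s}}{\sqrt{n_j}\,|c_j|\,\|\xi\|}\le\frac{\Lambda}{\|\xi\|},\qquad\text{so}\qquad|\phi(\xi^Tu_j)|\le\Big(\frac\Lambda{\|\xi\|}\Big)^{bc_j^2/2}.$$
Multiplying over a group gives $|\mathbb Ee^{i\xi^TX_i}|\le(\Lambda/\|\xi\|)^{b/40}$. For large $C_0$ we have $b/40\ge4+4/\alpha$ and $2^{b/40}\ge bR^2I_s$. Thus Lemma 2 applies to every $X_i$.

Apply Lemma 3 to the first five groups and, independently, to the last five. We obtain independent $H',H''$ with $L_4$ norms at most $C\Lambda$. They satisfy
$$\mathbb E[H'F(U)]=\mathbb E\partial_1F(U),\qquad\mathbb E[H'H''F(U)]=\mathbb E\partial_1^2F(U).$$
By (6), the two conditional expectations in the lemma equal $\mathbb E[H'\mid U]$ and $\mathbb E[H'H''\mid U]$. Jensen's inequality completes the proof. ∎

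## Appendix B: The Lower Bounds

We use the following testing bound. If $N\ge2$ laws are each within Kullback–Leibler divergence $(\log N)/16$ of a common law, every test among them has average error probability at least $1/4$. This follows from Fano's inequality for $N\ge3$ and from Pinsker's for $N=2$.

Throughout, $w$ is standard Gaussian and $M_0=M/(1+\|w\|_q)$.

**The signals.** Let $s\le n/4$. There is a family of $s$-subsets of $[n]$ with log-cardinality at least $0.233\,s\log(n/s)$ and pairwise symmetric differences larger than $s/2$ (Massart 2007, Lemma 4.10). Their normalized indicators $\mathbf x_i$ are $1/\sqrt2$-separated, even up to sign. Each $\mathbf a^T\mathbf x_i$ has the law of $Z_s$.

**The generator.** By a volume comparison, $B^k(r)$ contains at least $(\rho/4)^k\ge e^{D/2}$ points $z_i$ that are $4r/\rho$-separated. Match as many signals as possible to distinct points. Their number $N\ge2$ satisfies $\log N\ge cD_s$.

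Let $G_0(z)$ be the normalization of
$$\mathbf e_1+\sum_i\Big(1-\frac{\rho\|z-z_i\|}{2r}\Big)_+(\mathbf x_i-\mathbf e_1).$$
At most one summand is nonzero at any point. The displayed map is thus $\rho/(\sqrt2r)$-Lipschitz and has norm at least $1/\sqrt2$. Hence $G_0$ is $(\rho/r)$-Lipschitz, and $G_0(z_i)=\mathbf x_i$.

**The link.** For $h\in C_c^\infty$ with $|h|\le1$, take
$$f(t,w)=M_0(\eta h(t)+w),\qquad0<\eta\le c_0\sqrt{D_s/m}.\tag{7}$$
Then $\|y\|_q\le M$. The divergence of each sample law from the law with $\eta=0$ is at most $m\eta^2/2$. For small $c_0$, every test therefore fails with probability at least $1/4$ at some $\mathbf x_i$.

*Proof of Theorem 1(i).* Choose $h$ with $\mathbb Eh'(Z_s)\ge V_s/2$, and take the largest $\eta$ in (7). Then $cMV_s\sqrt{D_s/m}\le\mu\le MK$. The generator $\mu G_0$ is $L$-Lipschitz, and the targets $\mu\mathbf x_i$ are $\mu/\sqrt2$-separated. ∎

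*Proof of the lower bound in Theorem 1(ii).* For $5\le s\le k$, apply (i) with $s'=\lfloor s/5\rfloor$. Since $D_{s'}\ge s'\ge s/9$, (5) gives $\mathfrak R\ge cM^2sI_s/m$. For $s\le4$ we have $sI_s\le4K^2$, so it remains to obtain the term $K^2$.

Since $1/q+1/2+1/\bar q=1$, sharpness of Hölder's inequality and approximation give $\sigma,h\in C_c^\infty$ with
$$\|\sigma(a_1)\|_q\le1,\qquad\|h(a_1)\|_2\le1,\qquad\mathbb E[\sigma(a_1)h(a_1)S_1]\ge K/2.$$
Take $\mathbf x^*=\mathbf e_1$, $G(z)=Lz_1\mathbf e_1$, and
$$f_\pm(t,w)=M_0\,\sigma(t)\big(w\pm c_0h(t)/\sqrt m\big).$$
For $m\ge\|h\|_\infty^2$, both models have $\|y\|_q\le M$. Both sample laws are within divergence $c_0^2/2$ of the law with $h=0$. Their targets differ by at least $c_0M_0K/\sqrt m$, and the testing bound applies. ∎

*Proof of Theorem 3(i).* Let $V_s^{(2)}=\sup_h\mathbb Eh''(Z_s)$, over the functions $h$ allowed in (7). This is the total mass of $|\pi_s''|$, possibly infinite. With $G=G_0$, the construction realizes every positive $\nu<c_0M_0V_s^{(2)}\sqrt{D_s/m}$.

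The choice $s=1$ gives the first term of $\Psi_2^-$. Taylor's formula in $L_1$ gives $V_s\le2/t+tV_s^{(2)}/2$ for all $t>0$, so $V_s^{(2)}\ge V_s^2/4$. Using $\lfloor s/5\rfloor$ and (5) as above gives the second term. ∎

*Proof of Proposition 1.* Let
$$p_0(t)\propto\exp\Big(-\frac{t^2}2+\int_0^t\sin(e^{u^2})\,du\Big).$$
This density lies between constant multiples of $e^{-t^2/2-|t|}$ and $e^{-t^2/2+|t|}$. Its score is $t-\sin(e^{t^2})$, so the entries and the score are sub-Gaussian. Moreover,
$$p_0''/p_0=\big(t-\sin(e^{t^2})\big)^2-1+2te^{t^2}\cos(e^{t^2}),$$
so $\int|p_0''|=\infty$. Consequently there are $h\in C_c^\infty$ with $\mathbb Eh''(a_1)=1$ and $\|h\|_\infty$ arbitrarily small.

Let $G$ parametrize the arc from $\mathbf e_1$ to $\mathbf e_2$, and take $f(t,w)=h(t)+w$. For any given $m$, a small enough $\|h\|_\infty$ puts the two sample laws within total variation $0.02$. The two signals are $\sqrt2$ apart, even up to sign. ∎

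## Appendix C: The Upper Bound for First-order Links

We prove a more general bound. Take integers $1\le s_1<\dots<s_J$ with $1\le J\le2\ell$, and put $t_i=s_ib_{s_i}$. Then
$$\frac{m\mathfrak R}{M^2}\le C\Big(K^2t_1\ell^2+\sum_{i=1}^{J-1}b_{s_i}I_{s_i}t_{i+1}\ell^2+b_{s_J}I_{s_J}(D+k\ell)\Big).\tag{8}$$
The upper bound in Theorem 1 follows by taking $s_i=2^{i-1}$ with $s_J\le k<2s_J$, since $b_s\le C\ell$.

Replacing $(\mathbf a,y)$ by $(K\mathbf a,y/M)$, we may assume $M=K=1$. Then $\|\theta^*\|\le1$.

**The net.** Let $\delta=e^{-C_1\ell}$ with $C_1$ large, and let $Q=\lceil\sqrt n/\delta\rceil$. Take a $\delta/2$-net of $\mathcal R(G)$, round it to $Q^{-1}\mathbb Z^n$, and discard points of norm above $3$. The resulting set $\mathcal N$ can be chosen with $\log|\mathcal N|\le C(D+k\ell)$. It contains a point $\theta^\circ$ with $\|\theta^\circ-\theta^*\|\le\delta$.

For each $\theta\in\mathcal N$, fix a *leading index* that maximizes $|\theta_j|$.

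**Lemma 4.** *Let $\theta,\theta'\in\mathcal N$, $\Gamma\subseteq[n]$, and $t\ge1$. There is $B\subseteq\Gamma$ with $|\Gamma\setminus B|\le Ct\ell$ such that $\operatorname{span}(\theta_B,\theta_B')$ is $t$-flat.*

*Proof.* Start from $B=\Gamma$. While the projector onto the current span has a diagonal entry $P_{jj}>1/t$, delete $j$.

As long as the dimension stays fixed and positive, use a fixed basis chosen from $Q\theta_B,Q\theta'_B$. Its Gram determinant is a positive integer at most $(3Q)^4$. Deleting $j$ multiplies this determinant by $1-P_{jj}<e^{-1/t}$. Hence, within $4t\log(3Q)+1$ deletions, either the process stops or the dimension drops. The dimension drops at most twice, and $\log(3Q)\le C\ell$. ∎

The next lemma handles discretization without any smoothness bound on $f$. One large coordinate left outside the block smooths the link.

**Lemma 5.** *Suppose $M=1$ and $K\le1$. Let $\theta^*$ be a multiple of $\mathbf x^*$ with $\|\theta^*\|\ge m^{-1/2}$ and $\|\theta^\circ-\theta^*\|\le\delta$. Let $B$ omit the leading index of $\theta^\circ$. If $X$ is a function of $\mathbf a_B$ with $\mathbb E[X\mid\mathbf a^T\theta_B^\circ]=0$, then*
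$$|\mathbb E[yX]|\le2\|X\|_2/\sqrt m.$$

*Proof.* The leading index $j$ satisfies $|\theta_j^*|\ge\|\theta^*\|_\infty-2\delta\ge\gamma:=1/(2\sqrt{mn})$. Let $\tilde y$ be $y$ clipped to $[-\sqrt m,\sqrt m]$. Then $\|y-\tilde y\|_2\le\|y\|_4^2/\sqrt m\le m^{-1/2}$.

By independence, $\mathbb E[\tilde y\mid\mathbf a_B]=g(\mathbf a^T\theta_B^*)$. Here $g$ is the convolution of a function bounded by $\sqrt m$ with the density of $-\theta_j^*a_j$. That density has total variation at most $1/\gamma$, so
$$|g(t)-g(t')|\le2\sqrt m\min\{1,|t-t'|/\gamma\}\le2\sqrt m\,(|t-t'|/\gamma)^{\alpha/2}.$$
For large $C_1$, it follows that
$$\|g(\mathbf a^T\theta_B^*)-g(\mathbf a^T\theta_B^\circ)\|_2\le2\sqrt m\,(R\delta/\gamma)^{\alpha/2}\le m^{-1/2}.$$
Since $\mathbb E[g(\mathbf a^T\theta_B^\circ)X]=0$, Cauchy–Schwarz proves the claim. ∎

**The blocks.** Fix an order for each unordered pair $\{\theta,\theta'\}\subseteq\mathcal N$, and set aside its two leading indices. Apply Lemma 4 with $t_J$ to the remaining indices to obtain $B_J$. Apply it with $t_{J-1}$ to the deleted indices to obtain $B_{J-1}$, and continue down to $B_1$. Put everything left, including the leading indices, in $B_0$. These blocks partition $[n]$, and
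$$|B_i|\le Ct_{i+1}\ell\qquad(0\le i<J).$$

Let $\mathbf v_i$ be the normalization of $(\theta-\theta')_{B_i}$, or zero if this vector vanishes. Define the weights
$$W_0=\mathbf v_0^TS,\qquad W_i=\mathbb E[\mathbf v_i^TS\mid\mathbf a^T\theta_{B_i},\mathbf a^T\theta'_{B_i}]\quad(i\ge1).$$
By (3) and Lemma 1, $\|yW_0\|_2^2\le C$ and $\|yW_i\|_2^2\le Cb_{s_i}I_{s_i}$.

A weight at level $i$ depends only on $(\theta_{B_i},\theta'_{B_i})$. The number of such pairs supported on at most $t$ indices is at most
$$\big(1+n(6Q+1)^2\big)^t\le e^{Ct\ell}.\tag{9}$$
Thus level $i$ has at most $e^{h_i}$ distinct weights, where $h_i=Ct_{i+1}\ell^2$ for $i<J$ and $h_J=C(D+k\ell)$.

**The estimator.** For $u\ge1$, a mean $\mathbb EX$ can be estimated from $\lfloor m/2\rfloor$ samples with error at most $C\|X\|_2\sqrt{u/m}$ and failure probability at most $e^{-u}$. Median-of-means achieves this when $u\le cm$ (Lugosi and Mendelson 2019), and the estimate $0$ does so otherwise.

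On the first half of the data, estimate every $\mathbb E[yW_i]$ in this way with $u=h_i+3\ell$, and call the result $\hat E(W_i)$. All these error bounds hold simultaneously with probability at least $1-e^{-\ell}$.

Let $\tilde\theta\in\mathcal N$ minimize
$$\operatorname{misfit}(\theta)=\max_{\theta'\in\mathcal N}\Big(\sum_{i=0}^J\big(\hat E(W_i)-\mathbf v_i^T\theta\big)^2\Big)^{1/2},$$
where $W_i$ and $\mathbf v_i$ belong to the pair $\{\theta,\theta'\}$. Let $\mathbf u$ be a unit vector with $\tilde\theta\in\mathbb R\mathbf u$. Output $\hat\theta=\hat c\,\mathbf u$, where $\hat c$ is the average of $y\,\mathbf u^TS$ over the second half of the data.

**The analysis.** By (3) and orthogonality,
$$\mathbb E\|\hat\theta-\theta^*\|^2\le C/m+\mathbb E\min\{\|\theta^*\|^2,\|\tilde\theta-\theta^*\|^2\}.\tag{10}$$
This proves (8) when $\|\theta^*\|<m^{-1/2}$.

Otherwise, consider any pair containing $\theta^\circ$. For $i\ge1$, Lemma 5 with $X=\mathbf v_i^TS-W_i$ gives
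$$|\mathbb E[yW_i]-\mathbf v_i^T\theta^\circ|\le2m^{-1/2}+\delta.$$
The same bound is immediate for $i=0$. On the simultaneous event, we therefore have $\operatorname{misfit}(\theta^\circ)\le\Delta$, where $m\Delta^2$ is a constant multiple of the right side of (8). Hence $\operatorname{misfit}(\tilde\theta)\le\Delta$ as well.

For the pair $\{\tilde\theta,\theta^\circ\}$, the triangle inequality now gives
$$\|\tilde\theta-\theta^\circ\|=\Big(\sum_i\big(\mathbf v_i^T(\tilde\theta-\theta^\circ)\big)^2\Big)^{1/2}\le2\Delta.$$
The complementary event contributes at most $e^{-\ell}\le1/m$ to (10). This proves (8). ∎

## Appendix D: Proof of Theorem 2

*(i)* Chebyshev's inequality gives $\sup\pi_s\ge3/16$, so $V_s\ge3/8$. Theorem 1(i) with $s=\lfloor n/4\rfloor$ gives the lower bound.

For the upper bound, note that $K\ge1$ by the Cramér–Rao inequality. Put $s'=\lceil(eK/\tau)^2\rceil$. By (4),
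$$|\phi(t)|^{s'}\le\tau/(e|t|).$$
Choose an integer $j$ with $8\le j\le C\log s'$ and $e^j\ge(js')^4$, and set $s=js'$.

For $|\xi|\le\tau\sqrt s$, the characteristic function of $Z_s$ has modulus at most $e^{-\xi^2/4}\le(3/|\xi|)^8$. For larger $|\xi|$, its modulus is at most
$$\Big(\frac{\tau\sqrt s}{e|\xi|}\Big)^j\le e^{-j}s^4|\xi|^{-8}\le|\xi|^{-8}.$$
Lemma 2 with $\Lambda=3$ and $N=8$ gives $V_s\le C$. By (5), $I_{5s}\le C$, and hence $b_{5s}\le C$. Now apply (8) with $J=1$ and
$$s_1=5s\le C(K/\tau)^2\log(eK/\tau).$$

*(ii)* We have $S_1=\beta\,\mathbb E[\zeta\mid a_1]$ and $T_{11}=\beta^2\,\mathbb E[\zeta^2-1\mid a_1]$. Thus $\|S\|_{\psi_2}\le C\beta$ and $K_2\le C\beta^2$.

At integer multiples $\xi$ of $\pi\sqrt{s/(1-\beta^{-2})}$, the characteristic function of $Z_s$ has modulus $e^{-\xi^2/(2\beta^2)}$. If $s\le\beta^2$, one such multiple lies in $[\beta,5\beta]$. By (4), $K\ge V_s\ge c\beta$. Theorem 1(i) completes the proof. ∎

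## Appendix E: Proof of Theorem 3(ii)

It suffices to obtain error $C\varepsilon$. Rescale so that $M=K_2=1$, and put $\theta^*=\sqrt\nu\,\mathbf x^*$. Expanding the square gives $\|\mathbf x^{*T}T\mathbf x^*\|_2\le\sqrt2$, so $\|\theta^*\|\le2$. The sample size condition gives $\varepsilon\|\theta^*\|\ge m^{-1/4}\ge\delta$.

Construct $\mathcal N$ and $\theta^\circ$ as in Appendix C, starting from $\{t\mathbf x:0\le t\le2,\ \mathbf x\in\mathcal R(G)\}$. The bound on $|\mathcal N|$, Lemmas 4 and 5, and (9) remain valid.

**The blocks.** Let $s_i=2^{i-1}$ with $s_J\le k<2s_J$, and let $t=\lceil C_2\ell^3/\varepsilon^2\rceil$. Rank the coordinates of $\theta\in\mathcal N$ by decreasing magnitude, with the leading index first. Partition them as follows:

- $\Gamma_0(\theta)$ contains the first $t$ ranks;
- $\Gamma_i(\theta)$ contains the ranks in $(s_it,2s_it]$, for $1\le i<J$;
- $\Gamma_J(\theta)$ contains all remaining ranks.

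On $\Gamma_i(\theta)$ with $i\ge1$, we have $\theta_j^2\le\|\theta\|^2/(s_it)$.

For an ordered pair $(\theta,\theta')$, let $B_0=\Gamma_0(\theta)$. For $i\ge1$, remove the leading index of $\theta'$ from $\Gamma_i(\theta)$, and apply Lemma 4 with flatness $s_ib_{s_i}$ to obtain $B_i$. At most $Cs_i\ell^2$ indices are removed. For large $C_2$, it follows that
$$\sum_i\|\theta_{B_i}\|^2\ge(1-\varepsilon^2)\|\theta\|^2.\tag{11}$$

**The first stage.** Let $\mathbf A_i$ be the Frobenius normalization of $\theta_{B_i}\theta_{B_i}^T-\theta'_{B_i}\theta_{B_i}'^{\,T}$, or zero if this matrix vanishes. Put
$$W_0=\langle\mathbf A_0,T\rangle,\qquad W_i=\mathbb E[\langle\mathbf A_i,T\rangle\mid\mathbf a^T\theta_{B_i},\mathbf a^T\theta'_{B_i}]\quad(i\ge1).$$
By (3), $\|yW_0\|_2\le C$. For $i\ge1$, diagonalizing $\mathbf A_i$ and applying Lemma 1 gives $\|yW_i\|_2\le C\ell I_{s_i}$.

The logarithm of the number of weights is at most $Ct\ell$ at level $0$, at most $Cs_it\ell$ at levels $1\le i<J$, and at most $C(D+k\ell)$ at level $J$. Estimate the means $\mathbb E[yW_i]$ on half the data as before.

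By Lemma 5, with probability at least $1-e^{-\ell}$, every block of every ordered pair containing $\theta^\circ$ satisfies
$$\big|\hat E(W_i)-\langle\mathbf A_i,\theta^\circ\theta^{\circ T}\rangle\big|\le\Delta,\qquad\Delta^2=C(t\ell^3+\ell^2\log\rho)\Psi_2/m.$$
Let $\tilde\theta\in\mathcal N$ minimize the largest such discrepancy over the ordered pairs containing it. Every block $B$ of $(\theta^\circ,\tilde\theta)$ or of $(\tilde\theta,\theta^\circ)$ then satisfies
$$\|\theta_B^\circ\theta_B^{\circ T}-\tilde\theta_B\tilde\theta_B^T\|_F\le2\Delta.$$
The identity $2\|uu^T-vv^T\|_F^2=\|u-v\|^2\|u+v\|^2+(\|u\|^2-\|v\|^2)^2$ now gives
$$\min_\pm\|\theta_B^\circ\pm\tilde\theta_B\|^2\le3\Delta,\qquad\big|\|\theta_B^\circ\|^2-\|\tilde\theta_B\|^2\big|\le3\Delta.\tag{12}$$

The sample size condition ensures that $3(J+1)\Delta\le\varepsilon^2\|\theta^\circ\|^2$. Applying (11) and (12) to the pair $(\theta^\circ,\tilde\theta)$ gives $\|\tilde\theta\|^2\ge(1-2\varepsilon^2)\|\theta^\circ\|^2$.

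Let $\bar B$ be the union of the blocks of $(\tilde\theta,\theta^\circ)$. Applying (11) and (12) to this pair gives
$$\|\theta_{\bar B}^\circ\|^2\ge(1-\varepsilon^2)\|\tilde\theta\|^2-\varepsilon^2\|\theta^\circ\|^2\ge(1-4\varepsilon^2)\|\theta^\circ\|^2.$$
The first inequality also shows that $\|\tilde\theta\|^2\le2\|\theta^\circ\|^2$. Hence, for suitable signs,
$$\Big\|\theta^\circ-\sum_i\pm\tilde\theta_{\Gamma_i(\tilde\theta)}\Big\|\le\|\theta^\circ_{\bar B^c}\|+\|\tilde\theta_{\bar B^c}\|+\sqrt{3(J+1)\Delta}\le5\varepsilon\|\theta^\circ\|.$$
Thus $\mathbf x^*$ is within $C\varepsilon$ of the span of the vectors $\tilde\theta_{\Gamma_i(\tilde\theta)}$. This subspace is known from the first half of the data and has dimension at most $J+1$.

**The second stage.** Let $\mathbf P$ project onto this subspace. In an orthonormal basis of it, estimate each entry of $\mathbb E[y\mathbf PT\mathbf P]=\nu\mathbf{Px}^*(\mathbf{Px}^*)^T$ by median-of-means on the second half of the data.

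With probability at least $1-e^{-\ell}$, the operator-norm error is at most $C\ell^{3/2}/\sqrt m\le\varepsilon\nu$. The estimated matrix is therefore within $C\varepsilon\nu$ of $\nu\mathbf x^*\mathbf x^{*T}$. By the Davis–Kahan theorem, its leading eigenvector is within $C\varepsilon$ of $\pm\mathbf x^*$. The total failure probability is at most $2e^{-\ell}\le1/m$. ∎
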